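# A NEAREST PAIR OF POINTS IN TWO POLYTOPES: DETERMINISTIC COMMUNICATION OVER LARGE DOMAINS HAS EXPONENT ABOVE 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Two parties hold subsets $Q$ and $R$ of a known set $U\subset\mathbf R^n$ of $u$ points and seek a nearest pair of points of their convex hulls. We prove that there is an absolute constant $c>0$ such that, for large $n$ and every $u\ge 2^{n^2}$, some $U$ forces every deterministic protocol to exchange $\Omega(n^{3/2+c}\log u)$ bits, even to decide whether the hulls meet. The previously published lower bound is linear in $n$, and the known upper bound is nearly quadratic. We also show that, when no set $U$ is known and input points can be transmitted, $O(n^2\log^3n\,\log(|Q|+|R|))$ points and bits suffice. Local computation is not counted in either result.

## 1. Introduction

Wolfe [16] gave a finite algorithm for the minimum-norm point of a polytope, and Fujishige and Zhan [9] gave a dual algorithm for a nearest pair of points in the convex hulls $\mathrm C(Q)$ and $\mathrm C(R)$ of two finite sets. Their algorithm never forms the difference set $Q-R$. In a major cycle the two sets are scanned separately, and only a constant number of points have to pass from one side to the other. How much must pass in total, whatever the algorithm?

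This question has since been studied in communication complexity, where deciding whether $\mathrm C(Q)$ meets $\mathrm C(R)$ is called *convex set disjointness*. Kane, Livni, Moran and Yehudayoff [11] showed that $\tilde O(n^3\log m)$ transmitted points and bits suffice for $m$ points in $\mathbf R^n$. Vempala, Wang and Woodruff [15] studied inputs from a grid. For subsets of an arbitrary known domain of $u$ points, Braverman, Kol, Moran and Saxena [6] gave a deterministic protocol with $O(n^2\log n\log u)$ bits. They also proved a lower bound $\Omega(n\log(u/n))$, valid for randomized protocols too.

There is some reason to expect a nearly linear dependence on $n$. An optimal pair is supported by $O(n)$ points. If the sets are promised either to share a point or to be separable, then $O(n\log n\log u)$ bits suffice [6]. Cutting planes also give nearly linear protocols for linear programs with good volume bounds, such as bipartite matching [4], [7].

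In this paper we show that the general problem is polynomially harder. Alice holds $Q$, Bob holds $R$, and both must learn the answer. Local computation is free, and $\log$ has base 2.

**Theorem 1.1:** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ and every integer $u\ge2^{n^2}$ there is a set $U\subset\mathbf R^n$ of $u$ points such that every deterministic protocol which decides, for $Q,R\subseteq U$, whether $\mathrm C(Q)\cap\mathrm C(R)=\emptyset$ exchanges $\Omega(n^{3/2+c}\log u)$ bits in the worst case.*

The same bound holds for finding a nearest pair, even if separating supporting hyperplanes are supplied. To see this, place $Q$ and $R$ in two parallel hyperplanes of $\mathbf R^{n+1}$, as in [9]. The two points of a nearest pair then have the same projection if and only if the original hulls meet.

Our constant $c$ is very small, and we do not determine the true exponent, which lies in $(3/2,2]$. The theorem does not cover randomized protocols or small domains, and its inputs contain exponentially many points.

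As a complement we improve the upper bound of [11] by nearly a factor of $n$.

**Theorem 1.2:** *For arbitrary nonempty finite sets $Q,R\subset\mathbf R^n$ with $n\ge2$ and $m=|Q|+|R|$, a deterministic protocol finds a nearest pair by transmitting $O(n^2\log^3n\log m)$ input points and bits in all.*

In Section 2 we define crossing systems, a kind of query problem. In Section 3 we place a long sequence of instances of such a problem in two polytopes, reusing the same coordinates. This can give exponent at most $3/2$ if every query of an instance needs coordinates of its own. In Section 4 we construct a system whose queries share coordinates, and prove Theorem 1.1. In Section 5 we prove Theorem 1.2.

## 2. Preliminaries

For a partial Boolean function $f$ of variables over a finite alphabet, $D(f)$ denotes the least depth of a decision tree which computes $f$ on its domain. Thus an adversary can answer any $D(f)-1$ queries so that both values remain possible. For partial functions of Boolean variables, blockwise composition satisfies

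$$D(f\circ g)=D(f)D(g)\tag{2.1}$$

(Tal [14] and Montanaro [12]; see also [2]).

A *crossing system* $\mathcal S$ consists of:

- a finite set $E$ of *cells*, partitioned into $N$ *classes*;
- two nonempty families $X$ and $Y$ of subsets of $E$, each subset having at most one cell in each class;
- integer *heights* $h_x(e)$ for $e\in x\in X$, and $h'_y(e)$ for $e\in y\in Y$.

We require the following.

$(*)$ For all $x\in X$ and $y\in Y$ there are pairs $(e,e')\in x\times y$ with $e$ and $e'$ in the same class. Every such pair which maximizes $h_x(e)+h'_y(e')$ has $e=e'$.

In particular $x\cap y\ne\emptyset$. For $z\in\{0,1\}^E$ put $f_{\mathcal S}(z)=0$ if $z$ is $0$ throughout some $x\in X$, and $f_{\mathcal S}(z)=1$ if $z$ is $1$ throughout some $y\in Y$. Otherwise $f_{\mathcal S}(z)$ is undefined. We write $D=D(f_{\mathcal S})$, $k_0=\max_{x\in X}|x|$ and $k_1=\max_{y\in Y}|y|$. Exchanging $X$ and $Y$ gives a crossing system $\mathcal S^*$ with the same $N$ and $D$.

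**Lemma 2.1:** *Two crossing systems $\mathcal S$ and $\mathcal T$ have a product $\mathcal S\circ\mathcal T$, again a crossing system. Its parameters $|E|$ and $N$ are the products of those of the factors, $k_0$ and $k_1$ are at most the products, and $D$ is at least the product.*

(Proof) The cells and classes are Cartesian products. To obtain a member of the first family, choose $x$ from the first family of $\mathcal S$ and, for each $e\in x$, a member $x_e$ of the first family of $\mathcal T$. Take the cells $(e,d)$ with $e\in x$ and $d\in x_e$, with heights $Zh_x(e)+h_{x_e}(d)$ for a large integer $Z$. The second family is defined in the same way.

By $(*)$ for $\mathcal T$, each same-class pair $(e,e')\in x\times y$ extends to a same-class pair $((e,d),(e',d'))$. Since $Z$ is large, a maximizing pair maximizes $h_x(e)+h'_y(e')$, so $e=e'$. It then maximizes the height sum for $x_e$ and $y_e$, so $d=d'$. The function of the product extends $f_{\mathcal S}\circ f_{\mathcal T}$, and (2.1) applies. □

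We use the following lifting theorem. It holds for search problems, and hence for partial functions.

**Proposition 2.2** (Raz and McKenzie [13]; Göös, Pitassi and Watson [10])**:** *Let $f$ be a partial Boolean function of $W$ bits. For each bit $i$ let Alice hold an index $\alpha_i\in\{1,\dots,W^{20}\}$, and let Bob hold a table $\tau_i$ of $W^{20}$ bits. Computing $f(\tau_1(\alpha_1),\dots,\tau_W(\alpha_W))$ deterministically requires $\Omega(D(f)\log W)$ bits.*

We need a version for larger alphabets.

**Lemma 2.3:** *Let $F$ be a partial Boolean function on $\Sigma^V$, where $|\Sigma|\ge2$. Let $\ell=10\lceil\log|\Sigma|\rceil$, let $W\ge\ell V$ be an integer, and put $\mu=W^{20\ell}$. For each variable $a$ let Alice hold $\alpha_a\in\{1,\dots,\mu\}$, and let Bob hold $\tau_a:\{1,\dots,\mu\}\to\Sigma$. Computing $F(\tau_1(\alpha_1),\dots,\tau_V(\alpha_V))$ deterministically requires $\Omega(D(F)\log\mu)$ bits.*

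(Proof) By the Gilbert–Varshamov bound there is a binary matrix with $\ell/10$ rows and $\ell$ columns in which every nonempty sum of rows has weight at least $\ell/4$. The associated linear map remains onto when fewer than $\ell/4$ of its arguments are fixed. Composing it with a surjection gives a map $\psi:\{0,1\}^\ell\to\Sigma$ with the same property.

Replace each variable of $F$ by $\psi$ of $\ell$ bits. An adversary need not decide the value of a variable before the $\lceil\ell/4\rceil$th query to its bits. Hence the new function has depth at least $\ell D(F)/4$.

Pad it to $W$ bits and apply Proposition 2.2. This gives $\Omega(D(F)\ell\log W)=\Omega(D(F)\log\mu)$. The $\ell$ indices of a variable form one index $\alpha_a$, and its $\ell$ tables together with $\psi$ form one table $\tau_a$. □

## 3. From a Crossing System to Two Polytopes

In this section we prove the following.

**Theorem 3.1:** *There is an absolute constant $C$ with the following property. Let a crossing system have $D\ge2$ and $k_0,k_1\le K\le N$, and put $\lambda=\lceil\log|E|\rceil$. If $n\ge28\lambda N+1$ and $\log u\ge CKN\lambda^2$, then on some domain of $u$ points in $\mathbf R^n$ every deterministic protocol for convex set disjointness exchanges $\Omega((N/K)D\log u)$ bits.*

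The idea is that a solved instance keeps only about $K$ classes occupied. So about $N/K$ instances can follow one another in the same space.

**A chain of instances.** The outcome of each instance will be written in the cells common to two opposite certificates. This device draws on the pointer functions of [10], the cheat sheets of [1] and the sabotaged inputs of [2].

Put $B=\lfloor N/K\rfloor$. A *label* is a quadruple $\Gamma=(x,y,j,b)$ with $x\in X$, $y\in Y$, $j\in\{1,\dots,BD\}$ and $b\in\{0,1\}$. Let $\Sigma$ consist of $0$, $1$ and all labels. A *node* is a sequence of fewer than $B$ labels, so the nodes form a rooted tree. For each node $\nu$ and cell $e$ there is a variable $(\nu,e)$ with values in $\Sigma$. Let $V$ be the number of variables.

We say that $\Gamma$ *holds at* $\nu$ if the variable $(\nu,e)$ has the value

$$0\ \ (e\in x\setminus y),\qquad 1\ \ (e\in y\setminus x),\qquad \Gamma\ \ (e\in x\cap y).\tag{3.1}$$

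Let $\Gamma'=(x',y',j',b')$ be a different label. At a cell of $x\cap y'$, the label $\Gamma$ prescribes $0$ or $\Gamma$, while $\Gamma'$ prescribes $1$ or $\Gamma'$. Hence

$$\Gamma\text{ and }\Gamma'\text{ prescribe different values at every cell of }x\cap y'.\tag{3.2}$$

A *chain* is a sequence $(\Gamma_1,\dots,\Gamma_B)$ of labels. It *holds* if each $\Gamma_r$ holds at the node $(\Gamma_1,\dots,\Gamma_{r-1})$. Its *output* is the bit $b$ of $\Gamma_B$. By (3.2) at most one chain holds. Let $F$ be the output of that chain, and leave $F$ undefined if no chain holds.

**Lemma 3.2:** $D(F)>B(D-1)$.

(Proof) Suppose that at most $B(D-1)$ queries are made. The adversary keeps a current node, initially the root. At that node it answers by an optimal strategy for $f_{\mathcal S}$. Elsewhere it answers $0$, unless the value has already been fixed.

After at most $D-1$ queries at the current node, some $x\in X$ has received no answer $1$ there, and some $y\in Y$ has received no answer $0$. No cell of $x\cap y$ has then been queried, so any label $(x,y,j,b)$ can be made to hold. If the node is not a leaf, then for some $j$ the subtree of the child $(x,y,j,0)$ has received no query. When the current node has received $D-1$ queries and is not a leaf, the adversary makes such a label hold and moves to that child.

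Thus no node receives $D$ queries while it is current. When the queries end, the chain can be completed in the same manner with either output. □

**Placing a chain.** A *slot* is a triple consisting of a class, a position $i\in\{1,\dots,\lambda\}$ and a bit. There are $2\lambda N$ slots. Name the cells by distinct strings of $\lambda$ bits. The *slots of a cell* $e$ are the $\lambda$ triples formed by its class, a position $i$ and its $i$th bit.

For a label $(x,y,j,b)$, put each cell of $y$ in all of its slots. Put each cell $e\in x$ in one of its slots which is not a slot of a cell of $y$ other than $e$. This is possible because $y$ has at most one cell in the class of $e$. The label occupies at most $(\lambda+1)K\le2\lambda K$ slots.

Take $n_0=4\lambda N$ *registers*. Going down the tree, assign to each node an injection of the slots into those registers which are not occupied by the labels leading to that node. Each of these labels is placed by the injection of the node at which it is to hold. Together they occupy at most $2\lambda KB\le2\lambda N$ registers, so the injection exists.

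A chain now has a *first placement*, formed by the sets $x$ of its labels, and a *second placement*, formed by the sets $y$. Each placement has at most one entry in each register. The entry for a cell of $\Gamma_r$ consists of its variable, the value prescribed by (3.1), and a height. This height is the one given by the crossing system plus $(B+1-r)Z$, where the integer $Z$ exceeds four times every absolute height in the system. All heights of entries are positive.

Let $\mathcal C$ and $\mathcal C'$ be chains. Call a register *disputed* if it has entries in both the first placement of $\mathcal C$ and the second placement of $\mathcal C'$, and these entries differ in their variables or in their values.

**Lemma 3.3:** *If $\mathcal C\ne\mathcal C'$, then some register is disputed. In every disputed register with the largest sum of heights, the two entries have the same variable.*

(Proof) Let $r$ be the first position at which the chains differ. A register occupied by a common label $\Gamma_s$ with $s<r$ contains no entry from another position of either chain. If it has both entries, they come from the same cell, by our choice of slots. Hence it is not disputed.

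The $r$th labels $(x,y,j,b)$ and $(x',y',j',b')$ use the same node and the same injection. A register with two entries from position $r$ therefore comes from a same-class pair in $x\times y'$. By $(*)$, a maximizing pair consists of the same cell twice. Such a pair does share a register, since $y'$ uses all slots of that cell. This register is disputed by (3.2).

Every other disputed register either comes from a nonmaximizing pair, or has one entry from a position greater than $r$ and the other from a position at least $r$. In both cases its sum is smaller, in the second case by the choice of $Z$. □

**The polytopes.**

**Lemma 3.4:** *The problem of Lemma 2.3 for this $F$ reduces, without communication, to convex set disjointness on a domain in $\mathbf R^{7n_0+1}$ with at most $n_0V\mu(1+|\Sigma|)+V|\Sigma|+2$ points.*

(Proof) Number the variables $1,\dots,V$ and the values $1,\dots,|\Sigma|$. Give each register seven coordinates, and let $\phi$ be the remaining coordinate function.

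For a chain $\mathcal C$ and indices $\alpha=(\alpha_a)$, define a vector $v=v(\mathcal C,\alpha)$ with $\phi(v)=1$. If register $s$ has variable $a$, value $\sigma$ and height $h$ in the first placement of $\mathcal C$, its coordinates are

$$t^h\,(1,\ a,\ a^2,\ \alpha_a,\ \alpha_a^2,\ \sigma,\ \sigma^2).\tag{3.3}$$

The other registers are zero. Here

$$M_1=|\Sigma|^2,\qquad M_2=M_1\mu^2,\qquad t=4n_0M_2V^2 .$$

For each integer $k$ there are linear forms $A_{s,k}$, $P_{s,k}$ and $T_{s,k}$ in the coordinates of register $s$ whose values on (3.3) are $t^h(a-k)^2$, $t^h(\alpha_a-k)^2$ and $t^h(\sigma-k)^2$, respectively. For every register $s$ and variable $a$, Alice takes the form

$$M_2A_{s,a}-M_1P_{s,\alpha_a},\tag{3.4}$$

and Bob takes the forms

$$M_2A_{s,a}+M_1P_{s,k}-T_{s,\tau_a(k)}\qquad(k=1,\dots,\mu).\tag{3.5}$$

For every chain $\mathcal C'$ with output $1$, Alice also takes the form

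$$-2H_{\mathcal C'}-\phi,\qquad\text{where}\quad H_{\mathcal C'}=\sum t^h\,(2M_2A_{s,a}-T_{s,\sigma}).\tag{3.6}$$

The sum is over the entries $(a,\sigma,h)$ of the second placement of $\mathcal C'$, with $s$ the register of the entry. The forms (3.6) do not depend on the input.

*Suppose that a chain $\mathcal C$ with output $0$ holds.* We claim that all these forms are nonnegative at $v=v(\mathcal C,\alpha)$.

The forms (3.4) and (3.5) vanish if register $s$ is empty. If it contains a variable other than $a$, their first term outweighs the negative term. If it contains $a$, then (3.4) vanishes. So does (3.5) for $k=\alpha_a$, because the prescribed value is $\tau_a(\alpha_a)$. For $k\ne\alpha_a$, the second term of (3.5) outweighs the third.

Only disputed registers contribute to $H_{\mathcal C'}(v)$. Let $h^*$ be their largest height sum. By Lemma 3.3, those with sum $h^*$ contribute at most $-t^{h^*}$. The others contribute at most $n_0\cdot2M_2V^2t^{h^*-1}=t^{h^*}/2$. Hence $H_{\mathcal C'}(v)\le-1/2$, which proves the claim.

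*Suppose that a chain $\mathcal C'$ with output $1$ holds.* The sum of (3.4) and of (3.5) with $k=\alpha_a$ is $2M_2A_{s,a}-T_{s,\tau_a(\alpha_a)}$. So $H_{\mathcal C'}$ is a nonnegative combination of forms held by the parties. Using (3.6), we obtain

$$\sum_{g\text{ of Alice}}w_g\,g+\sum_{g\text{ of Bob}}w'_g\,g=-\phi,\qquad w_g,w'_g\ge0.\tag{3.7}$$

Fix $\varepsilon>0$ so that the coefficients in (3.7) sum to at most $1/\varepsilon$ for all of the finitely many inputs. Identify forms with vectors, and put

$$Q=\{\varepsilon\phi\}\cup\{g+\varepsilon\phi\mid g\text{ of Alice}\},\qquad R=\{0\}\cup\{-g\mid g\text{ of Bob}\}.$$

If $F=0$, then $q^{\top}v\ge\varepsilon>0\ge r^{\top}v$ for all $q\in Q$ and $r\in R$. If $F=1$, then (3.7) shows that the point $\varepsilon\phi+\sum\varepsilon w_g\,g=\sum\varepsilon w'_g(-g)$ lies in both hulls.

The domain consists of all points which can occur. There are at most $n_0V\mu$ possible forms (3.4), at most $n_0V\mu|\Sigma|$ possible forms (3.5), and at most $V|\Sigma|$ chains. □

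(Proof of Theorem 3.1) We have $|X|,|Y|\le(2^\lambda+1)^K$ and $BD\le4^\lambda$. Hence $\ell=O(K\lambda)$ in Lemma 2.3, and $\log V=O(BK\lambda)=O(N\lambda)$.

Put $W=\lfloor u^{1/(40\ell)}\rfloor$. If $C$ is large, then $W\ge\ell V$. Moreover $\mu^2\le u$ and $\log\mu=\Omega(\log u)$. Since $n_0\le4V^2$ and $\mu\ge(2V)^{20\ell}$, the domain of Lemma 3.4 has at most $\mu^2$ points. Add arbitrary points to reach $u$, and apply Lemmas 2.3 and 3.2. □

If all classes are single cells, then $D\le N$. Also $D\le K^2$ by the usual certificate argument. So in this case $(N/K)D\le N^{3/2}$. To do better we need a system with $D^2>Nk_0k_1$.

## 4. A System with Two Cells in Each Class

Take $p$ vertices $1,\dots,p$. The cells are the *arcs* $(a,b,i)$ from $a$ to $b$, where $a\ne b$ and $i\in\{1,\dots,p\}$. The arc $e=(a,b,i)$ and its reverse $\bar e=(b,a,i)$ form a class. A *link* is a pair of arcs $(a,b,i)$, $(b,a,i+1)$ with $a<b$.

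Let $x_a$ be the set of all arcs leaving $a$, and put $X=\{x_1,\dots,x_p\}$. Let $Y$ consist of the sets of arcs which have exactly one arc leaving each vertex and in which every directed cycle is a link. Such a set contains no arc together with its reverse. We have

$$N=p^2(p-1)/2,\qquad k_0=p(p-1),\qquad k_1=p,\qquad k_0k_1=2N.\tag{4.1}$$

**Lemma 4.1:** *With suitable heights this is a crossing system.*

(Proof) For $e=(a,b,i)$ put $h(e)=-2i$ if $a<b$, and $h(e)=0$ otherwise. Use these heights for all members of $X$.

Fix $y\in Y$, and let $e_b$ be its arc leaving $b$. We choose integers $\pi_b$ such that

$$\pi_b+h(\bar e_b)-h(e_b)<\pi_a\qquad\text{whenever }e_b\text{ enters }a.\tag{4.2}$$

On a link $(a,b,i)$, $(b,a,i+1)$ of $y$, take $\pi_a=0$ and $\pi_b=2i+1$. Then both arcs satisfy (4.2). From every other vertex $b$ the arcs of $y$ lead to a link. Working outward from the links, put $\pi_b=\pi_a-2p-1$, where $e_b$ enters $a$.

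Now put $h'_y(e_b)=\pi_b-h(e_b)$. The same-class pairs in $x_a\times y$ are $(e_a,e_a)$, whose height sum is $\pi_a$, and the pairs $(\bar e_b,e_b)$ with $e_b$ entering $a$. The latter have smaller sums by (4.2). □

**Theorem 4.2:** *For this system, $D\ge(3/2-o(1))N$ as $p\to\infty$.*

(Proof) The adversary gradually arranges the vertices in a vertical order. Exactly $N$ arcs point downward, and the algorithm will have to query almost all of them. The order is chosen so that about $N/2$ arcs which have already been queried point upward. We may assume that no arc is queried twice.

*Terminology.* Let $M$ be the set of unplaced vertices, initially all of them. A vertex placed *at the bottom* lies above the earlier bottom vertices and below $M$. A vertex placed *at the top* lies below the earlier top vertices and above $M$.

A vertex $b$ is a *target* of $a$ if some arc from $a$ to $b$ is unqueried. Two vertices are *partners* if fewer than $p-1$ of the $2p$ arcs between them have been queried. The $p-1$ links between two vertices are disjoint. Hence partners have an entirely unqueried link, and each is a target of the other.

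Each vertex is *settled* at some time, which means that it receives a nonempty *reserve* of unqueried arcs leaving it. The adversary answers $1$ if the queried arc is the last unqueried arc of a reserve, and $0$ otherwise.

*The strategy.* Put $\theta=\lceil p^{3/4}\rceil$ and let $p$ be large. While $M\ne\emptyset$, the strategy proceeds in phases. At the start of a phase, no vertex of $M$ is settled or marked, and each has at least $3\theta$ partners in $M$. The set $M$ stays fixed until the end of the phase. After each query the adversary does the following.

(a) Mark every vertex of $M$ which has fewer than $2\theta$ partners in $M$.

(b) If the number of targets in $M$ of an unsettled vertex $a\in M$ has fallen to $\theta$, choose an unmarked target $b\in M$. Mark $b$ and call it the *successor* of $a$. Settle $a$, with the unqueried arcs from $a$ to $b$ and to the bottom vertices as its reserve.

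The phase ends as soon as at least $\sqrt p$ vertices are marked. One query causes at most three marks, so fewer than $\theta/2$ vertices are marked in a phase, and the choice in (b) is possible.

In (b) the vertex $a$ has already been marked, since partners are targets, while $b$ is newly marked. Hence the successor relation consists of vertex-disjoint paths, each with at least two vertices. All vertices of a path except the last are settled.

At the end of the phase, every unsettled vertex of $M$ has at least $\theta/2$ unmarked targets in $M$. The greedy method therefore gives a set $H$ of $O(p^{1/4}\log p)$ unmarked vertices of $M$ which contains a target of every unsettled vertex of $M$. Each vertex of $H$ has at least $\theta$ unmarked partners in $M$. So we can match $H$ to distinct unmarked partners in $M\setminus H$. The adversary now performs three steps.

**Step 1:** Place the vertices of $H$ and their matched partners at the bottom. For each matched pair choose an unqueried link. Settle each of its two vertices with its own arc of the link as reserve. Call these vertices *roots*.

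**Step 2:** Place each successor path at the bottom, beginning with its last vertex.

**Step 3:** While some $v\in M$ has fewer than $3\theta$ partners in $M$, place $v$. Place it at the bottom if at least as many queried arcs go from $v$ to $M\setminus\{v\}$ as in the opposite direction. Otherwise place it at the top.

A vertex which is placed unsettled in Step 2 or 3 is settled at once. Its reserve consists of all its unqueried arcs to lower vertices. This set is nonempty, because the vertex has a target in $H$.

The marked vertices outside the paths were marked by (a), so Step 3 places them. Hence the conditions for the start of a phase hold again. There are at most $\sqrt p$ phases, so the total number of roots is $O(p^{3/4}\log p)=o(p)$.

*When the algorithm can stop.* After the algorithm stops, query the remaining arcs and let the adversary continue. All vertices are eventually placed, and exactly one arc leaving each vertex is answered $1$. For a root this arc belongs to its link, and for every other vertex it points downward. Hence these $p$ arcs form a member of $Y$, and the function has the value $1$.

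Changing the answer at any one of these arcs makes some $x_a$ entirely zero. So the algorithm itself must have queried all $p$ of them. When it stops, therefore, every vertex is settled and every reserve is exhausted. Every vertex is also placed, because a nonempty $M$ contains unmarked, and hence unsettled, vertices.

*Downward arcs.* If a vertex is settled in Step 2 or 3, all its downward arcs are queried. For a vertex settled in (b), the only possible exceptions lead to vertices placed in Steps 1 and 2 of the same phase. There are at most $\theta$ such vertices. At most $o(p)\cdot p^2$ arcs leave the roots. Hence at least $N-p^2\theta-o(p^3)=N-o(N)$ downward arcs are queried.

*Upward arcs.* Let $M_v$ be the set $M$ just after $v$ is placed. Credit to $v$ the upward arcs between $v$ and $M_v$ which have been queried by that time. No arc is credited twice.

A vertex $v$ placed in Step 3 has at least $|M_v|-3\theta$ nonpartners in $M_v$. By the choice between bottom and top, its credit is at least

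$$\tfrac12(p-1)(|M_v|-3\theta).\tag{4.3}$$

A vertex $v$ of a path, other than the last, has at most $\theta$ targets in $M_v$. Its credit is thus at least $p(|M_v|-\theta)$. The last vertex is placed immediately before its predecessor. If we give it half of its predecessor's credit, every vertex of the path has credit at least (4.3).

The numbers $|M_v|$ are $0,1,\dots,p-1$ in some order. Summing (4.3) over all vertices except the $o(p)$ roots gives $p^3/4-o(p^3)=N/2-o(N)$ queried upward arcs. Together with the downward arcs, this proves the theorem. □

Since $(3/2)^2>2$, we obtain $D^2>Nk_0k_1$ for large $p$ from (4.1). Products turn this constant gain into a power of the dimension.

(Proof of Theorem 1.1) Fix $p$ so that the above system $\mathcal S$, with $N_0\ge4$ classes, has $D\ge1.45N_0$. Let $\mathcal S_L$ be the product of $L$ copies of $\mathcal S\circ\mathcal S^*$. By Lemma 2.1 and (4.1), it has

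$$N=N_0^{2L},\qquad |E|=4^LN,\qquad k_0,k_1\le K:=(2N_0)^L=2^L\sqrt N,\qquad D\ge2.1^LN .$$

Thus $\lambda=O(\log N)$ and $K\le N^{3/4}$, and

$$(N/K)D\ge1.05^LN^{3/2}=N^{3/2+2c},\qquad\text{where}\quad c=\frac{\log1.05}{4\log N_0}.$$

Given $n$, take the largest $L$ with $28\lambda N+1\le n$. Then $N=\Omega(n/\log n)$. For large $n$ we also have $CKN\lambda^2\le n^2\le\log u$. Theorem 3.1 gives the lower bound $\Omega((n/\log n)^{3/2+2c}\log u)$, which is $\Omega(n^{3/2+c}\log u)$. □

## 4.1. Remark on the Scope of the Argument

The adversaries of Lemma 3.2 and Theorem 4.2 react to the queries, and (2.1) and Proposition 2.2 concern deterministic algorithms. This is why Theorem 1.1 makes no claim about randomized protocols.

## 5. An Algorithm without a Common Domain

We use the reweighting method of Clarkson [8], as do the protocols of [11] and [15] in various forms. Those protocols send a new net of about $n^2$ points in every round. We instead send nets for the *increments* of the weights, arranged by the logarithmic method of Bentley and Saxe [3].

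We need the following net theorem [5]. For a finite weighted set in $\mathbf R^n$ and $0<\delta\le1/2$, some subset of $O((n/\delta)\log(1/\delta))$ points meets every open halfspace which carries at least a fraction $\delta$ of the total weight.

For a pair $(x,y)$, call $q\in Q$ a *violator* if $(x-y)^{\top}(q-x)<0$, and call $r\in R$ a violator if $(y-x)^{\top}(r-y)<0$. A pair in $\mathrm C(Q)\times\mathrm C(R)$ is nearest if and only if it has no violator. This is the stopping test of [9]. Put $J=\lceil\log(4n+4)\rceil$ and $\varepsilon=2^{-J}$. Each party performs the following steps on its own set.

**Step 0:** Give every point weight $1$.

**Step 1:** Let $W$ be the present total weight. Send a subset which meets every open halfspace of weight at least $\varepsilon W/2$.

**Step 2:** For $i=1,\dots,2^J$ do the following round, and then go to Step 1.

(a) By a common rule, compute a nearest pair for the hulls of the points sent so far. Announce whether there is a violator. If neither party has one, stop.

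(b) Double the weights of the violators.

(c) Let $2^j$ be the largest power of 2 dividing $i$. Send a subset which meets every open halfspace whose weight has increased by at least $\varepsilon W/(2J)$ in the last $2^j$ rounds.

(End)

(Proof of Theorem 1.2) In round $i$, the violators of a party lie in an open halfspace which contains none of the points it has sent. The binary expansion of $i-1$ divides the preceding rounds into at most $J$ blocks, each of which was treated in (c). Hence the violators weigh less than $\varepsilon W/2+J\cdot\varepsilon W/(2J)=\varepsilon W$. One execution of Step 2 therefore at most doubles the total weight.

Fix at most $2n+2$ input points which support a nearest pair for $Q$ and $R$. If none of them violates the current pair, then the optimal distance is at least the current one. The current pair is then nearest, and the algorithm stops. So every completed round doubles the weight of one of these points. After $T$ complete executions of Step 2, one of them has weight at least $2^{2T}$. Thus $2^{2T}\le m2^T$, that is, $T\le\log m$.

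Step 1 sends $O(n2^JJ)$ points. In (c) the total increase is at most $2^j\varepsilon W$. The net theorem, applied to the increments with $\delta=1/(2^{j+1}J)$, gives $O(n2^jJ^2)$ points. Each $j\le J$ occurs in at most $2^{J-j}$ rounds. Hence Steps 1 and 2 together send $O(n2^JJ^3)=O(n^2\log^3n)$ points and bits, and they are executed at most $1+\log m$ times. □
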